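# Minimax Distributionally Robust Policy Learning for Continuous Treatment over Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a policy with a continuous treatment can be learned from observational data when it is judged by its worst-case value over a Kullback–Leibler ball. Existing guarantees are upper bounds, and the best of them require a policy class of finite pseudo-dimension. We determine the minimax regret of every policy class up to one logarithmic factor. The bounds match up to constants for linear classes, and for classes of polynomial entropy except at one critical exponent. Suppose that the outcome density is $s$-Hölder in the treatment, with $s>1$, and that the class has entropy of order $t^{-p}$. Then the minimax rate with $N$ samples is $N^{-s/(2s+1+p)}$ for $p<(2s+1)/(s-1)$, and $N^{-1/p}$ for $p>(2s+1)/(s-1)$. These rates are attained by a doubly robust estimator that writes each policy as a chain of approximations and gives each link its own bandwidth. No lower bound on the outcome density is needed. When one holds, we also obtain the optimal dependence on the ambiguity radius.

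## 1 Introduction

Doses, prices and credit limits are continuous decisions, and rules for setting them are often learned from historical records. The population that later receives the rule may differ from the one that produced the records. Distributionally robust optimization (DRO) guards against this by scoring a policy under the least favourable distribution within a given radius $\eta$ of the training distribution.

Leung et al. (2025) studied this problem for continuous treatments and the Kullback–Leibler (KL) divergence. Their learner uses inverse probability weighting (IPW) with a kernel of bandwidth $h$. Their main regret bound (Theorem 3 and Corollary 4 there) has order
$$\frac{\kappa}{\epsilon^2h^2\sqrt N}+\frac1{\epsilon^2h\sqrt N}+h^2,$$
where $\epsilon$ is the positivity constant and $\kappa$ is an entropy integral of the policy class. They left unknown propensities and classes of infinite VC dimension for future work. Xu et al. (2026) improved the rate for classes of finite pseudo-dimension in a pricing model. This leaves open how small the regret can be for a given class.

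We answer this question, and make three contributions.

1. We construct a *chained kernel estimator* of the robust value. It applies to any policy class and allows an estimated propensity.
2. We prove upper and lower bounds on the minimax regret that agree up to a factor $\log N$ for every class. They agree up to constants in all cases of Table 1.
3. Under a lower-tail condition on the outcome, we show that the radius multiplies the regret by $e^{-\eta}$ and reduces the effective sample size to $N\epsilon e^{-\eta}$, uniformly over $\eta$.

| Policy class | Leung et al. | Xu et al. (pricing, $s=2$) | Ai et al. (nonrobust) | Minimax rate (this paper) |
|---|---|---|---|---|
| linear, dimension $d$ | $N^{-1/3}$ | $N^{-2/5}$ | $N^{-3/7}$ | $(d\log(eN/d)/N)^{3/7}$ |
| entropy $t^{-p}$, $p<2$ | $N^{-2/(6+p)}$ | – | $N^{-3/(7+3p)}$ | $N^{-3/(7+p)}$ |
| $2\le p<7/2$ | $N^{-1/(2p)}$ | – | $N^{-3/(7+3p)}$ | $N^{-3/(7+p)}$ |
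| $p>7/2$ | $N^{-1/(2p)}$ | – | $N^{-3/(7+3p)}$ | $N^{-1/p}$ |

*Table 1. Regret for fixed $\epsilon,\eta$ and three bounded derivatives ($s=3$), the setting of Leung et al. Earlier bounds are optimized over their tuning parameters, and their logarithms are omitted. For Ai et al. (2024) we take a $k$-dimensional sieve with error $k^{-1/p}$.*

### 1.1 Literature Review

For discrete treatments, Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain root-$N$ regret. Si et al. (2023) and Kallus et al. (2022) extend this rate to KL balls. For continuous treatments without distribution shift, Kallus and Zhou (2018) analyse kernel IPW. Ai et al. (2024) sharpen the variance term and reach infinite-dimensional classes through sieves. With constant policies the problem becomes noisy maximization of a smooth function, where the exponent $s/(2s+1)$ is known (see Wang et al., 2018).

The closest works are Leung et al. (2025) and Xu et al. (2026). We use the model and the regret of the former. Their proof also uses a lower bound on the outcome density and a hypothesis on two empirical dual values, and we need neither. Xu et al. prove a doubly robust $\tilde O(N^{-s/(2s+1)})$ bound for $s=1,2$ and finite pseudo-dimension. Their outcomes have atoms, so their model is not a special case of ours. We know of no earlier minimax characterization over general policy classes for continuous treatments, with or without robustness.

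Several of our tools are borrowed. Estimating each link of a chain separately appears in Cesa-Bianchi et al. (2017) and Bartl and Mendelson (2025). Our addition is to vary the bandwidth along the chain. The doubly robust correction follows Dudík et al. (2011). We use the entropy theorem of Rudelson and Vershynin (2006), together with the random features of Rahimi and Recht (2007). Lower bounds of order $N^{-1/p}$ for large classes, obtained from random signs, are familiar in agnostic learning (Rakhlin et al., 2017).

## 2 Background

### 2.1 Notations and Assumptions

We observe $N$ i.i.d. copies $(X_i,A_i,Y_i)$ of covariates $X\in\mathcal X\subset\mathbb R^d$, a treatment $A$ and an outcome $Y$, drawn under $\mathbb P_0$. Treatments and potential outcomes $Y(a)$ are bounded, and we rescale both to $[0,1]$. Let $f_0(a|x)$ be the density of $A$ given $X=x$. Let $f_0(y|a,x)$ and $F_0(y|a,x)$ be the jointly measurable density and distribution function of $Y(a)$ given $X=x$.

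A policy class $\Pi$ is any set of at least two measurable maps $\mathcal X\to[0,1]$. As usual, suprema and selections over $\Pi$ are taken to be measurable. This can always be arranged when $\Pi$ is countable.

Fix $s>1$ and $L\ge2$, and put $\ell=\lceil s\rceil-1$. The Hölder ball $\Sigma^s(L)$ consists of the functions $g$ on $[0,1]$ with $|g^{(j)}|\le L$ for $0\le j\le\ell$ and $|g^{(\ell)}(a)-g^{(\ell)}(a')|\le L|a-a'|^{s-\ell}$.

**Assumption 1** (*Consistency and unconfoundedness*). $Y=Y(A)$, and the potential outcomes are independent of $A$ given $X$.

**Assumption 2** (*Positivity*). $f_0(a|x)\ge\epsilon>0$ for all $a,x$.

**Assumption 3** (*Smoothness*). $f_0(y|\cdot,x)\in\Sigma^s(L)$ for all $y,x$.

We use Assumption 1 only through two consequences. First, $Y$ has density $f_0(\cdot|A,X)$ given $(A,X)$. Second, $Y(\pi(X))$ has distribution function $F_\pi(y)=\mathbb E[F_0(y|\pi(X),X)]$.

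Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. It places no restriction on the law of $X$ and requires no smoothness in $x$. To study large radii, we also use, for $0<b\le1/2$, the submodel
$$\mathcal P_b=\{\mathbb P_0\in\mathcal P:\ F_\pi(y)\ge by\ \text{ for all }y\in[0,1],\ \pi\in\Pi\}.$$
This condition is weaker than the conditional density lower bound of Si et al. (2023).

### 2.2 Problem Setup

For $\eta>0$, the robust value and the regret of a policy are
$$Q_{\rm DRO}(\pi)=\inf_{\mathrm{KL}(\mathbb P\|\mathbb P_0)\le\eta}\mathbb E_{\mathbb P}[Y(\pi(X))],\qquad R_{\rm DRO}(\pi)=\sup_{\pi'\in\Pi}Q_{\rm DRO}(\pi')-Q_{\rm DRO}(\pi).$$
The duality theorem of Hu and Hong (2013) and integration by parts give
$$Q_{\rm DRO}(\pi)=\sup_{\alpha>0}\{-\alpha\log W(\pi,\alpha)-\alpha\eta\},\tag{1}$$
$$W(\pi,\alpha):=\mathbb E[e^{-Y(\pi(X))/\alpha}]=e^{-1/\alpha}+\frac1\alpha\int_0^1e^{-y/\alpha}F_\pi(y)\,dy.\tag{2}$$

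We measure the size of $\Pi$ by how far apart its policies can be on a constant fraction of a population.

**Definition 1.** For an integer $m\ge1$, the *separation number* $t_m$ is the supremum of the $t\ge0$ for which there are $\pi_1,\dots,\pi_{2^m}\in\Pi$ and a finitely supported probability measure $\mu$ on $\mathcal X$ such that
$$\mu(|\pi_i-\pi_j|\ge t)\ge1/4\quad\text{for all }i\ne j.$$

The sequence $t_m$ is nonincreasing, and $t_1\in(0,1]$ is the sup-norm diameter of $\Pi$. Throughout, we write
$$\lambda=e^{-\eta},\qquad n=N\epsilon\lambda,\qquad J=\lfloor\log_2n\rfloor,$$
and we assume $n\ge1$. For $0\le k\le J$, set
$$h_k=(2^k/n)^{\frac1{2s+1}},\qquad\rho_k=h_k^{s-1}\min\{h_k,t_{2^k}\}.$$
Our lower and upper bounds are expressed through
$$\underline\rho(n)=\max_{0\le k\le J}\rho_k,\qquad\overline\rho(n)=\sum_{k=0}^J\rho_k.$$

We need two standard notions for a class $\mathcal G$ of real functions. The *uniform entropy* $H(\mathcal G,t)$ is the logarithm of the largest size of a subset of $\mathcal G$ that is $t$-separated in $L_2(\mu)$ for some finitely supported probability measure $\mu$.

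A finite set $S$ is *$u$-shattered* if there is a level function $r$ on $S$ with the following property: for every $S'\subset S$, some $g\in\mathcal G$ satisfies $g\ge r+u$ on $S'$ and $g\le r$ on $S\setminus S'$. The *fat-shattering dimension* $\mathrm{fat}(\mathcal G,u)$ is the supremum of the sizes of such sets.

Directly from Definition 1,
$$0<t<t_m\quad\Longrightarrow\quad H(\Pi,t/2)\ge m\log2.\tag{3}$$

All proofs are given in the Appendix.

## 3 Distributionally Robust Policy Evaluation

### 3.1 The Estimation of $Q_{\rm DRO}(\pi)$

We first locate the maximizer in (1). An upper bound on the outcome density is enough to keep it away from zero.

**Lemma 1.** *Suppose that $F_\pi$ has a density bounded by $L$. Then the supremum in (1) is attained at some $\alpha_*\ge\lambda/(eL)$, and*
$$e^{-eL/\lambda}\le W(\pi,\alpha_*)\le\lambda.$$
*If also $F_\pi(y)\ge by$ on $[0,1]$, then $W(\pi,\alpha_*)\ge b\lambda/(2eL)$ and $Q_{\rm DRO}(\pi)\le\lambda/b$. In that case $\alpha_*\le2\lambda/b$ whenever $\lambda\le b/2$.*

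Accordingly, we define two clipping constants.

- In the model $\mathcal P$, set $\underline W=e^{-eL/\lambda}$ and $\bar\alpha=\infty$.
- In the model $\mathcal P_b$, set $\underline W=b\lambda/(2eL)$. Set $\bar\alpha=2\lambda/b$ if $\lambda\le b/2$, and $\bar\alpha=\infty$ otherwise.

It remains to estimate $F_\pi$. Comparing two policies at distance $t\le h$ amounts to estimating a derivative. The bias is of order $th^{s-1}$, and the noise over $e^m$ such comparisons is of order $t\sqrt{m/(nh^3)}$. These balance at $h=(m/n)^{1/(2s+1)}$. Fine distinctions between policies are more numerous than coarse ones, so they should be estimated with larger bandwidths. The construction below does this.

**Kernel.** Let $\omega(v)=v^2(1-v)^2\mathbf 1_{[0,1]}(v)$, and let $P_0,\dots,P_\ell$ be the orthonormal polynomials for the weight $\omega$. For $u,a\in[0,1]$ and $0<h\le1$, define
$$K_h(u,a)=\frac{\omega(v)}h\sum_{j=0}^\ell P_j(u)P_j(v),\qquad v=\frac{a-(1-h)u}h.$$
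This kernel is valid up to the boundary of the treatment interval.

**Nets.** Define the empirical pseudometrics
$$\mathrm{dist}_k(\pi,\pi')^2=\frac1N\sum_{i=1}^N\min\{|\pi(X_i)-\pi'(X_i)|,h_k\}^2.$$

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds with*
$$r_k=C_0\max_{0\le j\le k}2^{(j-k)/2}\min\{h_k,t_{2^j}\}.$$
*For all $X_1,\dots,X_N$ and $0\le k\le J$, there is an $r_k$-net $\Pi_k\subset\Pi$ for $\mathrm{dist}_k$ with $\log|\Pi_k|\le2^k$. Moreover, $\sum_{k=0}^Jh_k^{s-1}r_k\le C(s)\,\overline\rho(n)$.*

**Chain.** Fix $\delta\in(0,1]$, and put
$$q=\log(e/\delta),\qquad\rho=\overline\rho(n)+(q/n)^{s/(2s+1)}.$$
If $\rho>1/2$, we simply set $\hat Q_{\rm DRO}\equiv0$. Otherwise, let $k_0$ be the smallest $k$ with $h_k^s\ge\rho$. It exists because $h_J^s>1/2$.

Choose the nets using only the covariates. For $\pi\in\Pi$, let $\pi_k$ be a nearest point of $\Pi_k$. Put $v_k=r_k+r_{k+1}$ and
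$$D_{ik}=\min\{|\pi_{k+1}(X_i)-\pi_k(X_i)|,h_k\},\qquad I_{ik}=\mathbf 1\{D_{ik}\le v_kh_k^{-s}\}.$$
The *chained kernel* of $\pi$ at observation $i$ is
$$\Lambda_i^\pi(a)=K_{h_{k_0}}(\pi_{k_0}(X_i),a)+\sum_{k=k_0}^{J-1}I_{ik}\big\{K_{h_k}(\pi_{k+1}(X_i),a)-K_{h_k}(\pi_k(X_i),a)\big\}.\tag{4}$$
The indicator $I_{ik}$ discards the few observations at which a link is unusually long.

**Estimator.** Let $\tilde f(a|x)$ and $\tilde F(y|a,x)$ be pilot estimates. We treat them as fixed, so they may come from an independent sample. We require $\tilde f\ge f_0/2$ and $0\le\tilde F(y|a,x)\le\min\{1,Ly\}$. Their product error is
$$\Delta=\sup_{y,a,x}\Big|\frac{f_0(a|x)}{\tilde f(a|x)}-1\Big|\,\big|F_0(y|a,x)-\tilde F(y|a,x)\big|.$$
When the propensity is known, the IPW choice $\tilde f=f_0$, $\tilde F=0$ gives $\Delta=0$. Define
$$\xi_i(y)=\frac{\mathbf 1\{Y_i\le y\}-\tilde F(y|A_i,X_i)}{\tilde f(A_i|X_i)},$$
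$$\hat F_\pi(y)=\frac1N\sum_{i=1}^N\Big\{\Lambda_i^\pi(A_i)\xi_i(y)+\int_0^1\Lambda_i^\pi(a)\tilde F(y|a,X_i)\,da\Big\}.$$
Let $\hat W(\pi,\alpha)$ be the right side of (2) with $\hat F_\pi$ in place of $F_\pi$. Our estimator is
$$\hat Q_{\rm DRO}(\pi)=\sup_{0<\alpha\le\bar\alpha}\big\{-\alpha\log\max\{\hat W(\pi,\alpha),\underline W\}-\alpha\eta\big\},\tag{5}$$
where $\alpha$ ranges over real numbers.

### 3.2 The Statistical Property of $\hat Q_{\rm DRO}(\pi)$

The estimator is accurate simultaneously over the class. We write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

**Theorem 1.** *For every policy class $\Pi$,*
$$\Big\|\sup_{\pi\in\Pi}|\hat Q_{\rm DRO}(\pi)-Q_{\rm DRO}(\pi)|\Big\|_q\le C(\lambda\rho+\Delta).$$
*In the model $\mathcal P$, the constant $C$ depends only on $(s,L,\eta)$. In the model $\mathcal P_b$, it depends only on $(s,L,b)$.*

## 4 Distributionally Robust Policy Learning

### 4.1 The Estimation of the Optimal Policy

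We take any $\hat\pi_{\rm DRO}\in\Pi$ with
$$\hat Q_{\rm DRO}(\hat\pi_{\rm DRO})\ge\sup_{\pi\in\Pi}\hat Q_{\rm DRO}(\pi)-\lambda\rho.$$
We compare it with the best possible learner.

**Definition 2.** The *minimax regret* is $\mathfrak M_N=\inf_{\hat\pi}\sup_{\mathbb P_0}\mathbb E[R_{\rm DRO}(\hat\pi)]$. The supremum is over the model, either $\mathcal P$ or $\mathcal P_b$. The infimum is over all learners, possibly randomized, that receive the sample and $f_0(a|x)$ and return a member of $\Pi$.

### 4.2 The Statistical Property of $\hat\pi_{\rm DRO}$

The following is our main result.

**Theorem 2.** *Let $\Pi$ be any policy class, and let $n=N\epsilon e^{-\eta}\ge1$. The following statements hold in both models. The constant $c>0$ depends only on $s$, and $C$ has the same dependence as in Theorem 1.*

*(a) With probability at least $1-\delta$,*
$$R_{\rm DRO}(\hat\pi_{\rm DRO})\le Ce^{-\eta}\Big\{\overline\rho(n)+\Big(\frac{\log(e/\delta)}n\Big)^{\frac s{2s+1}}\Big\}+C\Delta.$$

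*(b) $\mathfrak M_N\ge ce^{-\eta}\underline\rho(n)$.*

*(c) If $n\ge t_1^{-(2s+1)}$, then*
$$ce^{-\eta}\underline\rho(n)\ \le\ \mathfrak M_N\ \le\ Ce^{-\eta}\overline\rho(n)\ \le\ C(1+\log_2n)\,e^{-\eta}\underline\rho(n).$$

The logarithmic gap disappears when $\rho_k$ decays geometrically on both sides of its maximum. This happens for the usual classes. In the next corollary, the implied constants have the dependence stated in Theorem 2. In part (a) they also depend on $\Pi$, and in part (b) they do not depend on $d$.

**Corollary 3.** *Let $n\ge t_1^{-(2s+1)}$ and $p_*=(2s+1)/(s-1)$.*

*(a) Suppose that $H(\Pi,t)\asymp t^{-p}$ as $t\to0$, where $p>0$. Then*
$$\mathfrak M_N\asymp\begin{cases}e^{-\eta}\,n^{-s/(2s+1+p)},&p<p_*,\\ e^{-\eta}\,n^{-1/p},&p>p_*.\end{cases}$$
*For $p=p_*$ we have $n^{-1/p}\lesssim e^\eta\mathfrak M_N\lesssim n^{-1/p}\log(en)$. The upper bounds need only $H(\Pi,t)\lesssim t^{-p}$.*

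*(b) If $\Pi$ has pseudo-dimension at most $d\le n$, then*
$$\mathfrak M_N\lesssim e^{-\eta}\Big(\frac{d\log(en/d)}n\Big)^{\frac s{2s+1}}.$$
*This order, including the logarithm, is attained by the linear class $\{x\mapsto\beta^\top x:\beta\in[0,1]^d\}$ on $\mathcal X=\{x\ge0:\|x\|_1\le1\}$.*

*(c) For fixed $\epsilon$ and $\eta$, we have $\mathfrak M_N\to0$ if and only if $\mathrm{fat}(\Pi,u)<\infty$ for every $u>0$.*

For example, a ball of $\beta$-Hölder policies on $[0,1]^d$ satisfies the hypothesis of (a) with $p=d/\beta$. Note that the rate changes form at $p_*>2$, and not at $p=2$, where the usual entropy integral diverges.

In $\mathcal P_b$ all constants are free of $\eta$. Some lower-tail condition is necessary for this, because over $\mathcal P$ no vanishing regret bound holds uniformly in the radius.

**Proposition 1.** *Let $\Pi$ consist of the constant policies $0$ and $1$. If $\eta\ge\log(2N)$, then $\mathfrak M_N\ge3/32$ in the model $\mathcal P$. This statement does not assume $n\ge1$.*

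## 5 Conclusion, Limitation and Future Work

**Conclusion.** The separation numbers of a policy class determine its minimax robust regret under continuous treatment up to one logarithmic factor. A kernel estimator whose bandwidth grows along a chain of nets attains this regret. Under a lower-tail condition, the radius acts only by rescaling the outcome and the sample size.

**Future Work and Limitations.** We do not determine the power of the logarithm at $p=p_*$. In the larger model $\mathcal P$, our constant is doubly exponential in $\eta$, and we do not claim that this is optimal. The lower bound concerns learners that return a member of $\Pi$, and it is a worst case over covariate laws. The estimator needs the model parameters and nets of exponential size, so we make no computational claim and report no experiments. Adaptive and efficient versions are natural next steps.

## References

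- Ai, C., Fang, Y., and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.
- Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica*, 89.
- Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69.
- Hu, Z. and Hong, L. J. (2013). Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*.
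- Kallus, N., Mao, X., Wang, K., and Zhou, Z. (2022). Doubly robust distributionally robust off-policy evaluation and learning. *ICML*.
- Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
- Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86.
- Leung, C. H., Huang, Y., Li, Y., and Wu, Q. (2025). Distributionally robust policy evaluation and learning for continuous treatment with observational data. *AAAI*. arXiv:2501.10693.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NIPS*.
- Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23.
- Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164.
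- Si, N., Zhang, F., Zhou, Z., and Blanchet, J. (2023). Distributionally robust batch contextual bandits. *Management Science*, 69.
- Wang, Y., Balakrishnan, S., and Singh, A. (2018). Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*.
- Xu, M., Yin, X., Zhang, Y., Han, Y., Shen, H., and Chen, C. (2026). Doubly robust distributionally robust offline contextual pricing. *ICML*. arXiv:2610.30957.

## Appendix A Proofs

Constants $c,C$ may change from line to line. The $\sigma_j$ are independent uniform signs. The standard symmetrization, concentration and information inequalities used below can be found in Boucheron et al. (2013).

### A.1 Auxiliary Results

#### Auxiliary Result 1 – Properties of the kernel

For a function $g$ on $[0,1]$, write $B_hg(u)=\int_0^1K_h(u,a)g(a)\,da-g(u)$.

**Proposition 2.** *The function $K_h(u,\cdot)$ is supported on a subinterval of $[0,1]$ of length $h$ that contains $u$. Let $D=\min\{|u-u'|,h\}$ and $g\in\Sigma^s(L')$. Then, with $C=C(s)$,*
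$$|K_h(u,a)|\le C/h,\qquad|K_h(u,a)-K_h(u',a)|\le CD/h^2,$$
$$|B_hg(u)|\le CL'h^s,\qquad|B_hg(u)-B_hg(u')|\le CL'h^{s-1}D.$$

*Proof.* The support lies in $[(1-h)u,(1-h)u+h]$. Since $\omega$ is continuously differentiable on $\mathbb R$, we have $|K_h|\le C/h$ and $|\partial_uK_h|\le C/h^2$. These give the first two bounds.

For a polynomial $T$ of degree at most $\ell$, orthonormality gives
$$\int K_h(u,a)T(a)\,da=\int\omega(v)\sum_jP_j(u)P_j(v)\,T((1-h)u+hv)\,dv=T(u).$$
Differentiating gives $\int\partial_uK_h(u,a)T(a)\,da=T'(u)$.

Now fix $u$, and let $T$ be the Taylor polynomial of $g$ at $u$ of degree $\ell\ge1$. Then
$$B_hg(u)=\int K_h(u,\cdot)(g-T),\qquad(B_hg)'(u)=\int\partial_uK_h(u,\cdot)(g-T).$$
On the support we have $|g-T|\le L'h^s$. Hence $|B_hg|\le CL'h^s$ and $|(B_hg)'|\le CL'h^{s-1}$, which give the last two bounds. ∎

#### Auxiliary Result 2 – Shattering and entropy

We use Theorem 1.3 of Rudelson and Vershynin (2006). It states that if, for some $a>1$, a class satisfies $\mathrm{fat}(\mathcal G,au)\le\frac12\mathrm{fat}(\mathcal G,u)$ for all $u>0$, then
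$$H(\mathcal G,t)\le C\,\mathrm{fat}(\mathcal G,ct)\quad\text{for all }t>0,$$
with constants depending only on $a$. Part (ii) below is a form of this theorem without the regularity hypothesis.

**Proposition 3.** *(i) If $\mathcal G$ $u$-shatters $D\ge1$ points, then it has at least $\max\{2,e^{D/8}\}$ members any two of which differ by at least $u$ on at least $D/4$ of those points.*

*(ii) For each $\nu>0$ there are $c,C>0$, depending only on $\nu$, such that for every class $\mathcal G$ and every $t>0$,*
$$t^\nu H(\mathcal G,t)\le C\sup_{u\ge ct}u^\nu\,\mathrm{fat}(\mathcal G,u).$$

*Proof.* (i) By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Greedy selection therefore gives at least $e^{D/8}$ patterns at mutual distance at least $D/4$. Two opposite patterns also have this property. Take one function realizing each pattern.

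(ii) It suffices to treat finite $\mathcal G$. Put
$$V(u)=\Big\lfloor u^{-\nu}\sup_{u'\ge u}(u')^\nu\,\mathrm{fat}(\mathcal G,u')\Big\rfloor.$$
Then $\mathrm{fat}(\mathcal G,u)\le V(u)<\infty$ and $V(4^{1/\nu}u)\le V(u)/4$. Since $\mathcal G$ is finite, $V$ is nonincreasing, left-continuous and zero for large $u$. Thus $\{u>0:V(u)\ge j\}=(0,a_j]$ for some $a_j\ge0$.

The class $\mathcal G_0=\prod_{j\ge1}\{0,a_j\}$ of functions on $\mathbb N$ has fat-shattering dimension exactly $V$. On the disjoint union of the two domains, the product class $\mathcal G\times\mathcal G_0$ has dimension $\mathrm{fat}(\mathcal G,\cdot)+V$, which lies between $V$ and $2V$. It therefore satisfies the regularity hypothesis with $a=4^{1/\nu}$. Hence
$$H(\mathcal G,t)\le H(\mathcal G\times\mathcal G_0,t)\le2CV(ct).\qquad∎$$

#### Auxiliary Result 3 – A family of hard instances

Let $\chi$ equal $-1$ on $[0,\lambda/2)$, $+1$ on $[\lambda/2,\lambda)$, and $0$ elsewhere. Consider the outcome densities
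$$f_0(y|a,x)=1+\theta(a,x)\chi(y),\qquad\theta(\cdot,x)\in\Sigma^s(1/2).\tag{6}$$
Generate the potential outcomes by applying the conditional quantile functions to one independent uniform variable. With any propensity satisfying Assumption 2, the resulting law lies in $\mathcal P_b\subset\mathcal P$. Put $V_\theta(\pi)=\mathbb E[\theta(\pi(X),X)]$.

**Proposition 4.** *Under (6), every $\pi\in\Pi$ satisfies*
$$R_{\rm DRO}(\pi)\ge\frac\lambda{36}\Big\{\sup_{\pi'\in\Pi}V_\theta(\pi')-V_\theta(\pi)\Big\}.$$

*Proof.* The variable $Y(\pi(X))$ has density $1+v\chi$ with $v=V_\theta(\pi)$. For $|v|\le1/2$, let $\Psi(v)$ be the robust value of this density, and let $W_v(\alpha)$ be its transform (2).

Let $v<v'$, and let $\alpha$ be the dual maximizer for $v$. Lemma 1 with $L=2$ gives $\alpha\ge\lambda/(2e)$ and $W_v(\alpha)\le\lambda$. Using $\log z\ge1-1/z$, we obtain
$$\Psi(v')-\Psi(v)\ge\alpha\,\frac{W_v(\alpha)-W_{v'}(\alpha)}{W_v(\alpha)}\ge\frac{v'-v}\lambda\big\{\alpha(1-e^{-\lambda/(2\alpha)})\big\}^2.$$
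The expression in braces increases with $\alpha$, so it is at least $\lambda(1-e^{-e})/(2e)\ge\lambda/6$. ∎

We call the difference in braces in Proposition 4 the *linear regret*.

Now fix $k\le J$, and write $m=2^k$, $h=h_k$ and $w=h/1024$. Fix two smooth functions:

- $\psi_1:\mathbb R\to[-2,2]$, with $\psi_1(u)=u$ for $|u|\le1$ and $\psi_1(u)=0$ for $|u|\ge2$;
- $\psi_2:\mathbb R\to[0,1]$, with $\psi_2(0)=1$ and $\psi_2(u)=0$ for $|u|\ge1/2$.

Let $\gamma=c_0h^s$. We choose $c_0=c_0(s)\le1/6$ small enough that $\gamma\psi_j((\cdot-z)/w)\in\Sigma^s(1/2)$ for all $z\in\mathbb R$ and $j=1,2$.

The *window* of $z$ is $[z-2w,z+2w]$. Each window meets at most one of the 64 intervals
$$U_r=[(2r-2)/128,\,(2r-1)/128],\qquad r=1,\dots,64.$$
Let $f^{(r)}$ be $\epsilon$ plus $(1-\epsilon)$ times a fixed smooth density supported on $U_r$.

Suppose that $|\theta|\le2\gamma$, and that each $\theta(\cdot,x)$ is supported in a window on which the propensity equals $\epsilon$. Let $P_\theta$ be the law of one observation, and let $P_{\rm null}$ be the same law with $\theta=0$. Bounding the KL divergence by the chi-square divergence gives
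$$\mathrm{KL}(P_\theta^{\otimes N}\|P_{\rm null}^{\otimes N})\le N\lambda\,\mathbb E[\theta(A,X)^2]\le16nw\gamma^2\le c_0^2nh^{2s+1}\le m/32.\tag{7}$$

For a measurable centre $z:\mathcal X\to\mathbb R$, put $g_\pi(x)=\psi_1((\pi(x)-z(x))/w)$ and
$$G(l)=\sup_{x_1,\dots,x_l\in\mathcal X}\mathbb E\sup_{\pi\in\Pi}\sum_{j=1}^l\sigma_jg_\pi(x_j),\qquad G(0)=0.$$
The function $G$ is subadditive, and it is nondecreasing by Jensen's inequality. It also satisfies
$$G(rl)\ge\sqrt{r/3}\;G(l)\qquad(r,l\in\mathbb N).\tag{8}$$
To see this, repeat each point $r$ times. Its coefficient is then a sum $S$ of $r$ signs, which is distributed as an independent sign times $|S|$. Jensen's inequality lets us replace $|S|$ by its mean, and $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{r/3}$.

**Proposition 5.** *For every centre $z$ and every learner, there is an instance (6) satisfying Assumption 2 on which the expected linear regret is at least $\gamma G(m)/(192m)$.*

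*Proof.* We may assume $G(m)>0$. Let $M=192m$. By (8), $G(M)\ge8G(m)$. So there are $x_1,\dots,x_M$, not necessarily distinct, with
$$\Gamma:=\mathbb E\sup_\pi\sum_{j=1}^M\sigma_jg_\pi(x_j)\ge4G(m).$$

*The instances.* Draw $\sigma\in\{\pm1\}^M$ uniformly. For each observation, draw an index $Z$ uniformly from $\{1,\dots,M\}$ and set $X=x_Z$. Draw $A$ from $f^{(r(X))}$, where $U_{r(x)}$ misses the window of $z(x)$. Draw $Y$ from the density
$$1+\gamma\sigma_Z\psi_1((A-z(X))/w)\chi(y).$$
Given $\sigma$, the law of $(X,A,Y)$ has the form (6), with $\sigma_Z$ replaced by the average of the $\sigma_j$ for which $x_j=X$. Also,
$$V_\theta(\pi)=\frac\gamma M\sum_j\sigma_jg_\pi(x_j).$$
We reveal the indices $Z_i$ to the learner, which can only help it. The calculation (7) remains valid for these enlarged data.

*The posterior.* The likelihood factorizes over $j$, so the signs are independent given the data. Let $\hat\sigma_j$ be their posterior means, and let $I$ denote mutual information. Pinsker's inequality and (7) give
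$$\tfrac12\sum_j\mathbb E\hat\sigma_j^2\le I(\sigma;\text{data})\le m/32.$$
Thus the set $S=\{j:|\hat\sigma_j|>1/4\}$ has $\mathbb E|S|\le m$.

Now flip $\sigma_j$, and exchange the two halves of $[0,\lambda)$ in all outcomes with index $j$. This preserves the joint law, negates $\hat\sigma_j$, and fixes the other posterior means. So, given their absolute values, the $\hat\sigma_j$ have independent uniform signs.

*The learner's value.* The map $\beta\mapsto\mathbb E\sup_\pi\sum_j\sigma_j\beta_jg_\pi(x_j)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|\beta_j|$. Splitting the coordinates into $S^c$ and $S$ gives
$$\mathbb E\sum_j\sigma_jg_{\hat\pi}(x_j)\le\mathbb E\sup_\pi\sum_j\hat\sigma_jg_\pi(x_j)\le\frac\Gamma4+\mathbb E\,G(|S|)\le\frac\Gamma4+2G(m).$$
The last step uses $G(l)\le(1+l/m)G(m)$. The average linear regret is therefore at least
$$\frac\gamma M\Big(\frac34\Gamma-2G(m)\Big)\ge\frac{\gamma G(m)}M.\qquad∎$$

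### A.2 Proofs of results in the main paper

#### Proof of Lemma 1

Drop $\pi$ from the notation, and let $f$ be the density of $F$. Put $\phi(\alpha)=-\alpha\log W(\alpha)-\alpha\eta$ and $z(y)=e^{-y/\alpha}/W(\alpha)$. Differentiation gives
$$\phi'(\alpha)=\int(\log z)\,zf\,dy-\eta.$$
Under the probability density $zf$, the event $\{z\le v\}$ has probability at most $L\int_{\{z\le v\}}z\,dy\le L\alpha v$. So $z$ stochastically dominates a uniform variable on $[0,1/(L\alpha)]$, and
$$\phi'(\alpha)\ge\log\frac1{L\alpha}-1-\eta.$$
Hence $\phi$ increases on $(0,\lambda/(eL))$. Since $\phi(\alpha)\le1-\alpha\eta$, a maximizer $\alpha_*\ge\lambda/(eL)$ exists. From $\phi(\alpha_*)=Q_{\rm DRO}\ge0$ we get $W(\alpha_*)\le\lambda$. Also, $W(\alpha_*)\ge e^{-1/\alpha_*}\ge e^{-eL/\lambda}$.

Now suppose that $F(y)\ge by$. Comparing (2) with the uniform law gives
$$W(\alpha)\ge b\alpha(1-e^{-1/\alpha})\ge b\alpha/(1+\alpha).$$
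With $\alpha_*\ge\lambda/(eL)$, this yields $W(\alpha_*)\ge b\lambda/(2eL)$. If $\lambda\le b/2$, it also yields $\alpha_*/(1+\alpha_*)\le\lambda/b\le1/2$, so $\alpha_*\le2\lambda/b$.

Finally, if $\lambda<b$, conditioning on $Y(\pi(X))\le\lambda/b$ costs KL divergence at most $\eta$. Hence $Q_{\rm DRO}\le\lambda/b$. If $\lambda\ge b$, this bound is trivial. ∎

#### Proof of Lemma 2

Fix $k$, and write $h=h_k$ and $u_*=\max_{j\le k}2^{(j-k)/2}\min\{h,t_{2^j}\}>0$. Let $\mathcal Z$ consist of the functions $a\mapsto h\cos(\tau a/h)$ and $a\mapsto h\sin(\tau a/h)$, for $\tau\in[0,1]$. They are 1-Lipschitz and bounded by $h$. On $\mathcal X\times\mathcal Z$, consider the class
$$\mathcal G=\{(x,\zeta)\mapsto\zeta(\pi(x)):\pi\in\Pi\}.$$

*Step 1: the entropy of $\mathcal G$.* Suppose that $\mathcal G$ $u$-shatters $D\ge1$ points $(x_i,\zeta_i)$, where $u>2u_*$. Then $u\le2h$. Let $2^j$ be the largest power of two not exceeding $\max\{1,D/8\}$, so that $D\le16\cdot2^j$.

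Apply Proposition 3(i), and take $\mu$ to be the empirical measure of the $x_i$. Since each $\zeta_i$ is 1-Lipschitz, we get $t_{2^j}\ge u$. We must have $j<k$, because otherwise $u/2\le\min\{h,t_{2^k}\}\le u_*$. Therefore
$$u/2\le\min\{h,t_{2^j}\}\le2^{(k-j)/2}u_*,$$
and so $u^2D\le64\cdot2^ku_*^2$. By Proposition 3(ii) with $\nu=2$, there is an absolute constant $C_1$ with $H(\mathcal G,C_1u_*)\le2^k$.

*Step 2: transfer to $\Pi$.* Draw $\zeta$ by taking $\tau$ uniform and choosing sine or cosine with equal probability. For $z=|a-a'|/h>0$,
$$\mathbb E(\zeta(a)-\zeta(a'))^2=h^2\Big(1-\frac{\sin z}z\Big)\ge\frac17\min\{|a-a'|,h\}^2.$$
Set $C_0=3C_1$. A finite subset of $\Pi$ that is $r_k$-separated in $\mathrm{dist}_k$ gives members of $\mathcal G$ at mutual $L_2$ distance strictly greater than $C_1u_*$. The underlying measure is the product of the empirical covariate law and the law of $\zeta$. By the law of large numbers, the same separation holds for some finitely supported measure.

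Such a subset therefore has at most $e^{2^k}$ elements. A maximal one is the required net.

*Step 3: the sum.* For $j\le k$, we have $h_k^{s-1}\min\{h_k,t_{2^j}\}\le(h_k/h_j)^s\rho_j$. Hence
$$h_k^{s-1}r_k\le C_0\sum_{j\le k}2^{-(k-j)/(4s+2)}\rho_j.$$
Summing over $k$ completes the proof. ∎

#### Proof of Theorem 1

If $\rho>1/2$, the claim follows from $0\le Q_{\rm DRO}\le1$ in $\mathcal P$, and from $0\le Q_{\rm DRO}\le\lambda/b$ in $\mathcal P_b$. So assume $\rho\le1/2$. Until Step 5, constants depend only on $(s,L)$. Sums over $k$ run from $k_0$ to $J-1$.

The definitions and Lemma 2 give
$$q\le2^{k_0},\qquad\rho\le h_{k_0}^s\le2\rho,\qquad\sum_kh_k^{s-1}v_k+\frac{r_J}{h_J}\le C\rho,\qquad\frac{2^k}{N\epsilon}=\lambda h_k^{2s+1}.\tag{9}$$
Since $\mathrm{dist}_k\le\mathrm{dist}_{k+1}$, the triangle inequality gives
$$\frac1N\sum_iD_{ik}^2=\mathrm{dist}_k(\pi_k,\pi_{k+1})^2\le v_k^2.\tag{10}$$

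Fix $y\in[0,1]$, and write $\xi_i=\xi_i(y)$ and $g_i=F_0(y|\cdot,X_i)$. Integrating Assumption 3 shows that $g_i\in\Sigma^s(Ly)$. In particular, for $u,u'\in[0,1]$ and $h\le1$,
$$|g_i(u)-g_i(u')|\le Ly\min\{|u-u'|,h\}/h.\tag{11}$$

We decompose $\hat F_\pi(y)-F_\pi(y)=T_1+T_2+T_3+T_4$, where
$$\begin{aligned}
T_1&=\frac1N\sum_i\Big\{\int\Lambda_i^\pi g_i\,da-g_i(\pi(X_i))\Big\},\\
T_2&=\frac1N\sum_i\big\{\Lambda_i^\pi(A_i)\xi_i-\mathbb E[\Lambda_i^\pi(A_i)\xi_i\mid X_1,\dots,X_N]\big\},\\
T_3&=\frac1N\sum_ig_i(\pi(X_i))-F_\pi(y),\\
T_4&=\frac1N\sum_i\int\Lambda_i^\pi(a)\Big(\frac{f_0(a|X_i)}{\tilde f(a|X_i)}-1\Big)\big(g_i(a)-\tilde F(y|a,X_i)\big)\,da.
\end{aligned}$$

*Step 1: smoothing bias.* Write $u_k=\pi_k(X_i)$. By telescoping, the $i$th summand of $T_1$ equals
$$\begin{aligned}
&B_{h_{k_0}}g_i(u_{k_0})+\sum_kI_{ik}\{B_{h_k}g_i(u_{k+1})-B_{h_k}g_i(u_k)\}\\
&\qquad-\sum_k(1-I_{ik})\{g_i(u_{k+1})-g_i(u_k)\}+g_i(u_J)-g_i(\pi(X_i)).
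\end{aligned}$$
By the definition of $I_{ik}$, we have $(1-I_{ik})D_{ik}\le D_{ik}^2h_k^s/v_k$. Apply Proposition 2 to the first line and (11) to the second. Averaging over $i$ and using (9) and (10) gives
$$\sup_\pi|T_1|\le Cy\Big(h_{k_0}^s+\sum_kh_k^{s-1}v_k+\frac{r_J}{h_J}\Big)\le Cy\rho.$$

*Step 2: treatment and outcome noise.* We use the moment form of Bernstein's inequality. Suppose that independent centred variables are bounded by $U$ and have total variance at most $V$. Then, for $q'\ge1$, their sum has $L^{q'}$ norm at most $C(\sqrt{q'V}+q'U)$. The maximum absolute value of at most $e^{q'}$ such sums obeys the same bound with an extra factor $e$.

Condition on the covariates. The requirements on the pilots give $|\xi_i|\le2/\epsilon$. They also give, for any function $\Phi$,
$$\mathbb E[\Phi(A_i)^2\xi_i^2\mid X_i]\le\int\Phi^2\,\frac{f_0}{\tilde f^2}\,(F_0+\tilde F)\,da\le\frac{8Ly}\epsilon\int\Phi^2\,da.$$

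Split $T_2$ according to (4). The contribution of link $k$ depends on $\pi$ only through the pair $(\pi_k,\pi_{k+1})$. There are at most $e^{3\cdot2^k}$ such pairs, and each satisfies (10). By Proposition 2 and the definition of $I_{ik}$, we may take
$$V=\frac{Cyv_k^2}{N\epsilon h_k^3},\qquad U=\frac{Cv_k}{N\epsilon h_k^{s+2}},\qquad q'=3\cdot2^k\ge q.$$
By (9), the maximum over pairs has $L^q$ norm at most $C(\sqrt{y\lambda}+\lambda)h_k^{s-1}v_k$.

For the first term of (4), take $V=Cy/(N\epsilon h_{k_0})$, $U=C/(N\epsilon h_{k_0})$ and $q'=2^{k_0}$. This gives the bound $C(\sqrt{y\lambda}+\lambda)h_{k_0}^s$. Summing the contributions and removing the conditioning,
$$\big\|\sup_\pi|T_2|\big\|_q\le C(y+\lambda)\rho.$$

*Step 3: covariate noise.* By symmetrization,
$$\mathbb E\sup_\pi|T_3|\le2\,\mathbb E\sup_\pi\Big|\frac1N\sum_i\sigma_ig_i(\pi(X_i))\Big|.$$
Condition on the covariates, and telescope along the same chain. The first term has empirical $L_2$ norm at most $Ly$. By (10) and (11), link $k$ has norm at most $Lyv_k/h_k$, and the remainder has norm at most $Lyr_J/h_J$. The sub-Gaussian maximal inequality gives
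$$\mathbb E\sup_\pi|T_3|\le Cy\Big(\sqrt{\frac{2^{k_0}}N}+\sum_k\sqrt{\frac{2^k}N}\,\frac{v_k}{h_k}+\frac{r_J}{h_J}\Big)\le Cy\rho.$$
The last step uses $\sqrt{2^k/N}\le h_k^s$, which holds because $n\le N$.

Changing one covariate changes $\sup_\pi|T_3|$ by at most $Ly/N$. The bounded differences inequality therefore gives
$$\big\|\sup_\pi|T_3|\big\|_q\le Cy\rho+Cy\sqrt{q/N}\le Cy\rho.$$

*Step 4: pilot error.* By Proposition 2, (9) and (10),
$$\frac1N\sum_i\int|\Lambda_i^\pi|\,da\le C+C\sum_k\frac{v_k}{h_k}\le C+Ch_{k_0}^{-s}\sum_kh_k^{s-1}v_k\le C.$$
Hence $\sup_\pi|T_4|\le C\Delta$. Combining the four steps, we have for every $y$
$$\Big\|\sup_\pi|\hat F_\pi(y)-F_\pi(y)|\Big\|_q\le C(y+\lambda)\rho+C\Delta.\tag{12}$$

*Step 5: the robust value.* Replacing $\hat W$ by $W$ in (5) gives exactly $Q_{\rm DRO}(\pi)$. Indeed, clipping and restricting $\alpha$ can only decrease the supremum, and by Lemma 1 neither affects $\alpha_*$. The map $z\mapsto\log\max\{z,\underline W\}$ is $1/\underline W$-Lipschitz. So (2) gives
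$$|\hat Q_{\rm DRO}(\pi)-Q_{\rm DRO}(\pi)|\le\frac1{\underline W}\int_0^1e^{-y/\bar\alpha}|\hat F_\pi(y)-F_\pi(y)|\,dy.$$
With constants as in the theorem,
$$\frac1{\underline W}\int_0^1e^{-y/\bar\alpha}\,dy\le C,\qquad\frac1{\underline W}\int_0^1ye^{-y/\bar\alpha}\,dy\le C\lambda.$$
In $\mathcal P_b$ with $\lambda\le b/2$, these hold because the integrals are at most $\bar\alpha$ and $\bar\alpha^2$. In the other cases, $1/\underline W$ and $1/\lambda$ are themselves bounded by admissible constants. Minkowski's integral inequality and (12) finish the proof. ∎

#### Proof of Theorem 2

*Upper bounds.* By the definition of the learner,
$$R_{\rm DRO}(\hat\pi_{\rm DRO})\le2\sup_\pi|\hat Q_{\rm DRO}(\pi)-Q_{\rm DRO}(\pi)|+\lambda\rho.$$
Part (a) follows from Theorem 1 and Markov's inequality in the form $\mathbb P(Z>e\|Z\|_q)\le e^{-q}\le\delta$.

For the upper bounds in (c), take $\delta=1$, $\tilde f=f_0$ and $\tilde F=0$. The condition on $n$ says that $t_1\ge h_0$. Hence $n^{-s/(2s+1)}=\rho_0$ and $\rho\le2\overline\rho(n)$. Theorem 1 with $q=1$ now bounds the expected regret. Finally, $\overline\rho(n)\le(J+1)\underline\rho(n)$.

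*Lower bound.* Fix $k\le J$ with $\rho_k>0$, and use the notation of Auxiliary Result 3. Let $t=\frac12\min\{h,t_m\}$. By Proposition 4, it suffices to show that every learner has expected linear regret at least $c\gamma t/h$ on some instance (6). By Proposition 5, this holds whenever some centre $z$ satisfies
$$G(m)\ge cmt/h.\tag{13}$$

*Case 1: $m<64$.* There are $\pi,\pi'\in\Pi$ and $x\in\mathcal X$ with $\pi'(x)-\pi(x)\ge t$. If this difference is at most $w$, take $z=\pi$. Otherwise take $z=\pi-w$, so that $g_\pi(x)=1$ and $g_{\pi'}(x)=0$. In both cases $|g_\pi(x)-g_{\pi'}(x)|\ge t/h$. Thus $G(m)\ge G(1)\ge t/(2h)$, which gives (13).

From now on let $m\ge64$. By Definition 1, there are a measure $\mu$ and a set $S$ of $2^m$ policies with $\mu(|\pi-\pi'|\ge t)\ge1/4$ for distinct $\pi,\pi'\in S$. Let $S'\subset S$ be maximal subject to
$$\mu(|\pi-\pi'|>w)\ge1/16\quad\text{for distinct }\pi,\pi'\in S'.$$

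*Case 2: $|S'|<2^{m/2}$.* By maximality and the pigeonhole principle, there is $z\in S'$ such that at least $2^{m/2}$ policies $\pi\in S$ satisfy $\mu(|\pi-z|>w)<1/16$.

For any two of these policies, there is a set of $\mu$-measure at least $1/8$ on which both are within $w$ of $z$ and they differ by at least $t$. On that set, $|g_\pi-g_{\pi'}|\ge t/w$. So the class $\mathcal G=\{g_\pi:\pi\in\Pi\}$ satisfies
$$H(\mathcal G,\tau)\ge\tfrac m2\log2,\qquad\tau=t/(3w).$$
By Proposition 3(ii) with $\nu=2$, there is $u\ge c\tau$ such that $\mathcal G$ $u$-shatters $D\ge1$ points with $Du^2\ge cm\tau^2$. If $D>m$, keep only $m$ of the points. The last inequality survives with a smaller constant, since $u\ge c\tau$.

Shattering implies $G(D)\ge Du/2$. By (8),
$$G(m)\ge\sqrt{\lfloor m/D\rfloor/3}\;\frac{Du}2\ge c\sqrt{mD}\,u\ge cm\tau.$$
This gives (13).

*Case 3: $|S'|\ge2^{m/2}$.* Here we bound the linear regret directly. Each window meets at most one $U_r$. So for each $\pi\in S'$ there is an $r$ such that
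$$E_\pi=\{x:\text{the window of }\pi(x)\text{ misses }U_r\}$$
has $\mu(E_\pi)\ge63/64$. One value of $r$ serves a subset $S''\subset S'$ of size at least $2^{m/2-6}\ge2^{m/4}$.

Let $X\sim\mu$, and use the propensity $f^{(r)}$. For $\pi\in S''$, set
$$\theta_\pi(a,x)=\gamma\,\mathbf 1_{E_\pi}(x)\,\psi_2((a-\pi(x))/w).$$
Under $\theta_\pi$, the linear regret of a policy $\bar\pi$ is
$$\mathcal L_\pi(\bar\pi)=\gamma\int_{E_\pi}\big\{1-\psi_2((\bar\pi-\pi)/w)\big\}\,d\mu.$$
For distinct $\pi,\pi'\in S''$, the set $E_\pi\cap E_{\pi'}\cap\{|\pi-\pi'|>w\}$ has measure at least $1/32$. At each of its points, $\bar\pi$ is more than $w/2$ away from $\pi$ or from $\pi'$. Hence
$$\mathcal L_\pi(\bar\pi)+\mathcal L_{\pi'}(\bar\pi)\ge\gamma/32.$$
A policy with linear regret below $\gamma/64$ therefore identifies the instance. By (7) and Fano's inequality, every test under the uniform prior on $S''$ errs with probability at least
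$$1-\frac{m/32+\log2}{(m/4)\log2}\ge\frac12.$$
So some instance has expected linear regret at least $\gamma/128\ge\gamma t/(128h)$.

In all three cases $\mathfrak M_N\ge c\lambda\rho_k$, with $c$ depending only on $s$. Maximizing over $k$ proves (b) and completes (c). ∎

#### Proof of Corollary 3

(a) If $H(\Pi,t)\lesssim t^{-p}$, then (3) gives $t_m\lesssim m^{-1/p}$. Proposition 3(i) also gives $\mathrm{fat}(\Pi,u)\le8H(\Pi,u/2)\lesssim u^{-p}$.

Suppose in addition that $H(\Pi,t)\gtrsim t^{-p}$ for small $t$. Proposition 3(ii) with $\nu=p/2$ gives
$$t^{-p/2}\lesssim\sup_{u\ge ct}u^{p/2}\,\mathrm{fat}(\Pi,u).$$
The terms with $u\ge Bt$ are $O((Bt)^{-p/2})$, so for a large constant $B$ they cannot account for this bound. Hence $\mathrm{fat}(\Pi,ct)\gtrsim t^{-p}$ for small $t$. Proposition 3(i) then gives $t_m\gtrsim m^{-1/p}$.

With $m=2^k$, we therefore have
$$\rho_k\asymp\min\big\{(m/n)^{s/(2s+1)},\ n^{-1/p_*}m^{1/p_*-1/p}\big\}.$$
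The two expressions cross at $m=n^{p/(2s+1+p)}$, where both equal $n^{-s/(2s+1+p)}$. Before the crossing, the minimum grows geometrically in $k$. After it, the minimum is geometric with ratio $2^{1/p_*-1/p}$ and ends at order $n^{-1/p}$. The claims follow from Theorem 2(c).

(b) Haussler's (1995) bound gives $H(\Pi,t)\le Cd\log(C/t)$ for $0<t\le1$. By (3), $t_m\le Ce^{-cm/d}$. Put $z=n/d$ and $m_*=c^{-1}d\log(ez)$.

The terms with $2^k\le m_*$ satisfy $\rho_k\le h_k^s$, so they sum to $O((m_*/n)^{s/(2s+1)})$. The others satisfy $\rho_k\le t_{2^k}$, so they sum to $O(1/z)$. This proves the upper bound.

The linear class has pseudo-dimension at most $d$. For the lower bound, let $\mu$ be uniform on the basis vectors. Restrict each coefficient to a grid of $2^j$ values with spacing $2^{-j}$. At most $2^d2^{jd/4}$ grid vectors differ from a given one in fewer than $d/4$ coordinates. Greedy selection therefore gives at least $2^{d(3j/4-1)}$ policies that are separated at level $2^{-j}$ in the sense of Definition 1. Taking $j=\lceil\frac43(1+m/d)\rceil$ shows that
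$$t_m\ge\tfrac18e^{-m/d}.$$
Let $m=2^k$ be the largest power of two not exceeding $d\{1+(\log z)/(4s+2)\}$. Then $m\le n$ and $t_m\gtrsim z^{-1/(4s+2)}\gtrsim h_k$. Hence $\rho_k\gtrsim h_k^s\gtrsim(\log(ez)/z)^{s/(2s+1)}$.

(c) Suppose that $\mathrm{fat}(\Pi,u)=\infty$ for some $u>0$. Proposition 3(i) gives $t_m\ge u$ for all $m$. Then $\rho_J\ge uh_J^s\ge u/2$, so $\mathfrak M_N$ does not tend to zero.

Otherwise, Proposition 3(ii) shows that $H(\Pi,t)$ is finite for all $t>0$. By (3), $t_m\to0$. Dominated convergence then gives
$$\overline\rho(n)\le\sum_{i=0}^J2^{-i/p_*}\,t_{2^{J-i}}\longrightarrow0.\qquad∎$$

#### Proof of Proposition 1

Let $X$ be constant and $A$ uniform. Let $Y(a)$ be uniform on $[0,1/2]$ with probability $\varrho(a)$, and uniform on $[1/2,1]$ otherwise. Consider the two choices
$$\varrho(a)=\frac a{2N}\qquad\text{and}\qquad\varrho(a)=\frac{1-a}{2N}.$$
Both laws lie in $\mathcal P$.

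Under each law, the policy with $\varrho=0$ has robust value at least $1/2$. The other policy has robust value at most $1/4$, because conditioning on the lower half costs KL divergence $\log(2N)\le\eta$. The better policy differs between the two laws.

The total variation distance between the two samples is at most $N\cdot\mathbb E|2A-1|/(2N)=1/4$. Under one of the laws, any learner therefore picks the worse policy with probability at least $3/8$. Its expected regret is at least $3/32$. ∎
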